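# Shattering with Clearance: Offset Rademacher Complexity and Online Regression without Enlarging the Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Polyanskiy and Rakhlin proved lower bounds on sequential offset Rademacher complexity and square-loss regret for every class of $[-1,1]$-valued functions. Their bounds lose logarithmic factors, and the regret bound needs outcomes in $[-2,2]$. We remove both restrictions. For outcomes in $[-1,1]$, we bound the regret of every class from both sides by a dimension that records how far the shattering witnesses are from $\pm1$. The rates change: if the scale-sensitive dimension grows as $\alpha^{-p}$, the smallest possible regret has order $n^{(p-1)_+/(p+1)}$, rather than $n^{p/(p+2)}$.

## 1 Introduction

The scale-sensitive dimension $\mathrm{vc}(\mathcal F,\alpha)$ [ABCH97] and its sequential version $\mathrm{sfat}(\mathcal F,\alpha)$ [RST15] give lower bounds for the absolute loss almost immediately. The square loss is harder. A shattering function may overshoot its witness by much more than $\alpha$, and the loss charges for the overshoot.

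Rakhlin and Sridharan [RS14] studied dimensions of order $\alpha^{-p}$. They proved a regret lower bound of order $n^{(p-1)/p}$ for every class, with outcomes in $[-4,4]$, and one of order $n^{p/(p+2)}$ for a modified class. Jia, Polyanskiy and Rakhlin [JPR25a] ruled out overshooting by means of a *gapped* dimension, whose non-sequential form is due to Anthony and Bartlett [AB00]. They obtained $\tilde\Omega(n^{p/(p+2)})$ for every class, both for offset Rademacher complexity with coefficient $C\ge2$ and for regret with outcomes in $[-2,2]$. They note that they know of no general technique for outcomes in the range $[-1,1]$ of the class itself.

A simple example shows why the range matters. Take the cube $\{1-\alpha,1\}^d$. An outcome in $[-1,1]$ with mean at least $1-\alpha$ has variance at most $2\alpha$, so learning one coordinate costs $O(\alpha)$ instead of a constant. We therefore keep track of the *clearance* $r$, the distance from the witnesses to $\pm1$. Our bounds are expressed through
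$$
\Lambda_n(\alpha,r,d)=\min\bigl\{rd,\ \alpha\sqrt{nrd},\ \alpha nr\bigr\},\qquad \Lambda_n(\alpha,d)=\Lambda_n(\alpha,1,d).
$$
There are three main results.

1. For every class, scale, horizon and fixed $C>1$, sequential offset Rademacher complexity is at least a constant times $\Lambda_n(\alpha,\mathrm{sfat}(\mathcal F,\alpha))$. No such bound holds for $C\le1$ (Theorem 3).
2. With outcomes in $[-1,1]$, the minimax regret of every class lies, up to absolute constants, between the largest value of $\Lambda_n$ and its sum over dyadic scales and clearances (Theorem 4).
3. With outcomes in $[-1,1]$, the bound $\tilde\Omega(n^{p/(p+2)})$ is false for every $p>0$. The optimal general exponent is $(p-1)_+/(p+1)$ (Corollary 2).

Our sequential lower bounds allow overshooting. We confine the shattering functions only to a constant number of intervals, which costs a constant factor in dimension. A change of measure then shows that a forecaster with small regret could predict fair coins.

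Several other results are related. Block, Dagan and Rakhlin [BDR21] removed logarithms from bounds on ordinary sequential Rademacher complexity using fractional covers, and Shao and Tao [ST26] obtained horizon-free finite covers. For the logarithmic loss, the role of the endpoints is known from [BFR20, JPR25b]. Mourtada [Mou23] determined the regret of fixed-design Gaussian models up to constants. None of these works treats the square loss with outcomes confined to the range of the class.

**Organization.** Section 2 treats non-sequential offset complexity and transductive regression. Section 3 contains the sequential theory, including the three results above. The proofs are in the appendices.

**Notation.** Throughout, $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is nonempty. The letters $c,K$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. We set $\mathrm{sign}(0)=1$ and $\mathbb D=\{(\alpha,r)=(2^{-k},2^{-j}):1\le j\le k\}$. Dimensions may be infinite. For $\alpha\le2$ and $r,\theta\le1$,
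$$
\Lambda_n\bigl(\alpha,r,\theta\min\{d,n\}\bigr)\ge\tfrac\theta2\,\Lambda_n(\alpha,r,d).\tag{1}
$$

## 2 Non-Sequential Dimensions with Clearance

### 2.1 Clearance

**Definition 1.** Points $x_1,\dots,x_d$ are *shattered at scale $\alpha$* with witnesses $s_1,\dots,s_d$ if each $\sigma\in\{\pm1\}^d$ has an $f^\sigma\in\mathcal F$ with $\sigma_i(f^\sigma(x_i)-s_i)\ge\alpha/2$ for all $i$. Let $\mathrm{vc}(\mathcal F,\alpha,r)$ be the largest such $d$ subject to $|s_i|\le1-r$ for all $i$.

Every witness has clearance at least $\alpha/2$, so the usual dimension is $\mathrm{vc}(\mathcal F,\alpha)=\mathrm{vc}(\mathcal F,\alpha,\alpha/2)$.

### 2.2 Comparison to Gapped Shattering

A *gap* is a triple $(x,A^-,A^+)$, where $x\in\mathcal X$ and $A^-,A^+\subseteq[-1,1]$ are disjoint intervals, with $A^-$ on the left. Its *width* is the distance between the intervals. Its *hull* is the smallest closed interval containing both. A class *realizes* $D$ gaps if for each $\sigma\in\{\pm1\}^D$ it contains an $f^\sigma$ with $f^\sigma(x_i)\in A_i^{\sigma_i}$ for all $i$. The gapped dimension of [AB00, JPR25a] uses intervals of one common length, whereas we let the lengths vary.

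The *sides* of a witness $s$ are $[-1,s-\alpha/2]$ and $[s+\alpha/2,1]$.

**Lemma 1.** *Let $d\ge1$ points be shattered. At each point, partition each side into at most $M$ intervals, called cells, and give every cell one of $32$ colors. Then $\mathcal F$ realizes at least $cd/\log(2M)$ gaps, each formed by one of the points and two of its cells that lie on opposite sides or share a color.*

### 2.3 Bounds for Offset Rademacher Complexity and Transductive Regression

With independent fair signs $\epsilon_t$, let
$$
\mathfrak R_n(\mathcal F,C)=\sup_{x_{1:n},\ \mu_{1:n}\in[-1,1]^n}\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\Bigl[C\epsilon_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2\Bigr].\tag{2}
$$
Write $\kappa=\min\{C-1,1\}$ and $\ell(\alpha)=\log\log(32/\alpha)$.

**Theorem 1.** *For all $C>1$, $n\ge1$ and $\alpha\in(0,2]$,*
$$
\mathfrak R_n(\mathcal F,C)\ge c\,\kappa\,\Lambda_n\!\left(\alpha,\frac{\mathrm{vc}(\mathcal F,\alpha)}{\ell(\alpha)}\right)-K\log(2n).
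$$

In [JPR25a], passing from $\mathrm{vc}$ to the offset complexity costs a squared logarithm. The doubly logarithmic loss that remains here is unavoidable.

**Proposition 1.** *For all integers $m,N\ge1$ there are $\mathcal F$ and $\alpha$ such that $\ell(\alpha)\asymp m$, $\mathrm{vc}(\mathcal F,\alpha)=Nm$, and $\mathfrak R_n(\mathcal F,2)\le KN$ for all $n$.*

Lemma 1, Theorem 1 and Proposition 1 are proved in Appendix A.

**Application: Transductive Regression.** A deterministic forecaster is told $x_{1:n}$ in advance. In round $t$ it predicts $\hat y_t\in[-B,B]$ and then sees $y_t\in[-B,B]$. Its regret is
$$
\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^n(f(x_t)-y_t)^2 .
$$
Let $\mathcal V_n(\mathcal F,B)$ be the minimax regret for the worst $x_{1:n}$. The results of [JPR25a] concern $B=2$.

**Theorem 2.** *For every $\mathcal F$ and $n$,*
$$
c\sup_{0<\alpha\le2r\le2}\Lambda_n\bigl(\alpha,r,\mathrm{vc}(\mathcal F,\alpha,r)\bigr)\le\mathcal V_n(\mathcal F,1)\le K\sum_{(\alpha,r)\in\mathbb D}\Lambda_n\Bigl(\alpha,r,\mathrm{vc}(\mathcal F,\alpha,r)\log^2\frac{2en}\alpha\Bigr).
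$$

We prove this together with its sequential counterpart in Appendices B.4 and B.5.

## 3 Sequential Dimensions with Clearance

A tree of depth $d$ assigns to each path $\sigma\in\{\pm1\}^d$ labels $x_1(\sigma),\dots,x_d(\sigma)$, where $x_i(\sigma)$ depends only on $\sigma_{1:i-1}$. A list of points is a tree with constant levels.

### 3.1 Clearance

**Definition 2.** An $\mathcal X$-valued tree is *shattered at scale $\alpha$* with witness tree $\mathbf s$ if each path $\sigma$ has an $f^\sigma\in\mathcal F$ with $\sigma_i\bigl(f^\sigma(x_i(\sigma))-s_i(\sigma)\bigr)\ge\alpha/2$ for all $i$. Let $\mathrm{sfat}(\mathcal F,\alpha,r)$ be the largest depth of such a tree with all $|s_i(\sigma)|\le1-r$.

Again $\mathrm{sfat}(\mathcal F,\alpha)=\mathrm{sfat}(\mathcal F,\alpha,\alpha/2)$.

### 3.2 Comparison to Sequential Gapped Shattering

A tree of gaps is *realized* if each path $\sigma$ has an $f^\sigma\in\mathcal F$ with $f^\sigma(x_i(\sigma))\in A_i^{\sigma_i}(\sigma)$ for all $i$. If all its widths are at least $\gamma$, its tree of contexts is shattered at scale $\gamma$.

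**Lemma 2.** *Let a tree of depth $d\ge1$ be shattered, and partition each side at each node into at most $32$ cells. Call a gap admissible if it is formed by the context of a node and two of that node's cells on opposite sides. Divide the admissible gaps into two types in any way. Then $\mathcal F$ realizes a tree of admissible gaps of a single type with depth $D\in[d/20,d]$.*

The proof is in Appendix B.1.

### 3.3 Bounds for Sequential Offset Rademacher Complexity and Online Regression

Define $\mathfrak R_n^{\rm seq}(\mathcal F,C)$ by (2), with trees $x_t(\epsilon)$ and $\mu_t(\epsilon)$ in place of sequences.

**Theorem 3.** *For every $\mathcal F$ and all $C>1$, $n\ge1$ and $\alpha\in(0,2]$,*
$$
\mathfrak R^{\rm seq}_n(\mathcal F,C)\ge c\,\kappa\,\min\bigl\{d,\ \alpha\sqrt{nd},\ \alpha n\bigr\},\qquad d=\mathrm{sfat}(\mathcal F,\alpha).
$$
*For $0\le C\le1$, the class $\{-1,1\}^{\mathbb N}$, whose dimension is infinite, has $\mathfrak R_n^{\rm seq}=0$.*

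The proof is in Appendix B.3. The gapped dimension at scale $(\alpha,\alpha/20)$ is at most $\mathrm{sfat}(\mathcal F,0.9\alpha)$, so Theorem 3 contains [JPR25a, Theorem 2]. It also reaches classes that gapped trees miss. The constant functions have gapped dimension $1$ and $\mathrm{sfat}(\mathcal F,\alpha)\ge\lfloor\log_2(1/\alpha)\rfloor$ [JPR25a, Proposition 8]. For them, Theorem 3 with $\alpha=n^{-1/4}$ gives $\Omega(\log n)$.

**Application: Online Regression.** Let $\mathcal V_n^{\rm seq}(\mathcal F,B)$ be the minimax regret when $x_t$ is revealed only at the start of round $t$.

**Theorem 4.** *For every $\mathcal F$ and $n$,*
$$
c\sup_{0<\alpha\le2r\le2}\Lambda_n\bigl(\alpha,r,\mathrm{sfat}(\mathcal F,\alpha,r)\bigr)\le\mathcal V^{\rm seq}_n(\mathcal F,1)\le K\sum_{(\alpha,r)\in\mathbb D}\Lambda_n\bigl(\alpha,r,\mathrm{sfat}(\mathcal F,\alpha,r)\bigr).
$$

The terms with $\alpha<1/n$ add up to at most $2$. The two sides therefore agree up to an additive constant and a factor $O(\log^2(2n))$.

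We do not determine the best power of this logarithm, but no function of the dimensions can remove it. The pair of constants $\{0,\frac12\}$ and the class $\{\frac12\mathbf 1_{\{x\}}:x\in\mathbb N\}$ have the same dimensions. The first has bounded regret by Lemma 5 below. The second has regret $\Omega(\log n)$: present $\lfloor n/k\rfloor$ contexts for $k=\lfloor\frac12\log_2n\rfloor$ rounds each, with fair outcomes $\pm\frac12$. With probability tending to one some block is all positive, and the corresponding function gains $k/4$ over the zero prediction.

Rescaling gives bounds in terms of the usual dimension, uniformly in the range of outcomes.

**Corollary 1.** *For $B\in[1,2]$ and $\alpha\in(0,1]$,*
$$
c\,\Lambda_n\bigl(\alpha,B-1+\alpha,\mathrm{sfat}(\mathcal F,\alpha)\bigr)\le\mathcal V_n^{\rm seq}(\mathcal F,B)\le K\sum_{k\ge1}\Lambda_n\bigl(2^{-k},\mathrm{sfat}(\mathcal F,2^{-k})\bigr).
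$$
*In particular, $\mathcal V_n^{\rm seq}(\mathcal F,1)\ge c\min\{\alpha\,\mathrm{sfat}(\mathcal F,\alpha),\,n\alpha^2\}$. The lower bounds also hold for $\mathcal V_n$, with $\mathrm{vc}$ in place of $\mathrm{sfat}$.*

**Corollary 2.** *Let $p>0$, and suppose $\mathrm{sfat}(\mathcal F,\alpha)=\Omega(\alpha^{-p})$ as $\alpha\to0$.*

*(a) For fixed $C>1$ and $B\in(1,2]$, both $\mathfrak R_n^{\rm seq}(\mathcal F,C)$ and $\mathcal V_n^{\rm seq}(\mathcal F,B)$ are $\Omega\bigl(n^{p/(p+2)}+n^{(p-1)/p}\bigr)$. If also $\mathrm{sfat}(\mathcal F,\alpha)=O(\alpha^{-p})$ and $p\ne2$, this is the exact order of the regret.*

*(b) With outcomes in $[-1,1]$, we have $\mathcal V_n^{\rm seq}(\mathcal F,1)=\Omega\bigl(n^{(p-1)_+/(p+1)}\bigr)$.*

*(c) There is a class $\mathcal F_p$ whose dimensions $\mathrm{vc}$ and $\mathrm{sfat}$ are $\Theta(\alpha^{-p})$, whose gapped dimensions are at least $\alpha^{-p}$ at every precision, and for which*
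$$
\mathcal V_n(\mathcal F_p,1)\le\mathcal V_n^{\rm seq}(\mathcal F_p,1)=O\bigl(n^{(p-1)_+/(p+1)}\bigr).
$$

Both corollaries are proved in Appendix B.6. Since $(p-1)_+/(p+1)<p/(p+2)$, some enlargement of the range is necessary in Corollaries 1 and 2 of [JPR25a]. By Corollary 1 above, any fixed enlargement is sufficient.

## A Missing Proofs in Section 2

### A.1 Proof of Lemma 1

We combine the counting of shattered configurations in [ABCH97] with the separation argument of [MV03].

Take a maximal $E_0\subseteq\{\pm1\}^d$ with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, $|E_0|\ge e^{d/8}$. A *box* is a set, possibly empty, of gaps of the permitted kind at distinct points. For nonempty $E\subseteq E_0$, let $N(E)$ count the boxes realized by $\{f^\sigma:\sigma\in E\}$. We show by induction that $N(E)\ge|E|^{1/9}$. The empty box settles the case $|E|=1$.

Let $|E|\ge2$. Two independent uniform elements of $E$ have expected distance at least $d/8$. Hence, at some coordinate $i$, each sign has frequency at least $1/16$. On each side at $x_i$, choose the color most frequent among the values $f^\sigma(x_i)$, $\sigma\in E$. The cells with the chosen colors define disjoint nonempty sets $E_1,\dots,E_q\subsetneq E$. The sets on each side contain at least $|E|/512$ elements in total, and any two of the chosen cells form a permitted gap.

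No box realized by an $E_j$ involves $x_i$. If a box is realized by exactly $t\ge1$ of the sets $E_j$, then $E$ realizes it together with $\binom t2$ extensions to $x_i$. Since $1+\binom t2\ge t$ and $u\mapsto u^{1/9}$ is subadditive,
$$
N(E)\ge\sum_jN(E_j)\ge\sum_j|E_j|^{1/9}\ge2\,(|E|/512)^{1/9}=|E|^{1/9}.
$$

Let $D$ be the size of the largest realized box. Then $D\ge1$ and
$$
e^{d/72}\le\sum_{j\le D}\binom dj(2M^2)^j\le(2eM^2d/D)^D.
$$
So $z=d/D$ satisfies $z\le72\log(2eM^2z)$, which gives $z\lesssim\log(2M)$. ∎

### A.2 Proof of Theorem 1

We first record an elementary fact. Suppose a gap has width $\gamma$, both of its intervals have length at most $\gamma/2$, and $\mu$ is the midpoint of its hull. Then
$$
\gamma/4\le\sigma(z-\mu)\le\min\{\gamma,1\}\qquad\text{for }\sigma=\pm1,\ z\in A^\sigma.\tag{3}
$$

The expectation in (2) is convex and even in $C$, so we may assume $C\le2$. Let $x_{1:d}$ be shattered at scale $\alpha$. Since $\mathfrak R_n\ge0$, we may also assume $d\ge2\log_2(2n)$.

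*Padding.* Some interval of length $1/n$ in $[-1,1]$ contains $f^\sigma(x_1)$ for at least $2^d/(2n)\ge2^{d/2}$ patterns $\sigma$. By the Sauer–Shelah lemma, the corresponding subclass $\mathcal G$ shatters at least $d/10$ of the points. A round with context $x_1$ and $\mu_t$ at the center of that interval contributes at least $-2/n$ for every $f\in\mathcal G$. We can therefore fill all unused rounds at total cost at most $2$.

*Cells.* Let $q=5/4$. On each side of $s_i$, let cell $j\ge0$ consist of the points whose distance from $s_i$ lies in $[\frac\alpha2q^j,\frac\alpha2q^{j+1})$, and color it $j\bmod32$. Then $\log(2M)\lesssim\ell(\alpha)$, and cell $j$ has length at most $\alpha q^j/8$. A permitted gap whose larger index is $j$ has width at least $\max\{\alpha,\alpha q^j/4\}$, so (3) applies. By Lemma 1, after discarding gaps if necessary, $\mathcal G$ realizes $D$ such gaps with $\min\{n,cd/\ell(\alpha)\}\le D\le n$.

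*Blocks.* We now use the block construction of [JPR25a]. For a gap of width $\gamma$, repeat its context and hull midpoint
$$
k=\max\bigl\{1,\ \min\{\lfloor n/D\rfloor,\lfloor1/(128\gamma^2)\rfloor\}\bigr\}
$$
times. Choose $f^\sigma$ with $\sigma_i$ equal to the sign of the sum of the $\epsilon_t$ in block $i$.

If $k=1$, the block contributes at least $(C-1)\gamma/4$ by (3). If $k\ge2$, Khintchine's inequality bounds its expected contribution below by
$$
\frac\gamma4\sqrt{k/2}-k\gamma^2\ge\frac{\gamma\sqrt k}{8\sqrt2}.
$$
In both cases $\gamma\sqrt k\gtrsim\min\{1,\alpha\sqrt{n/D}\}$. Hence $\mathfrak R_n\ge c\kappa\min\{D,\alpha\sqrt{nD}\}-2$, and (1) finishes the proof. ∎

### A.3 Proof of Proposition 1

Enumerate $\{\pm1\}^m$ as $\sigma^{(1)},\dots,\sigma^{(2^m)}$. The functions $g_j=4^{-j}\sigma^{(j)}$ shatter their $m$-point domain at scale $\alpha=2\cdot4^{-2^m}$, and $\ell(\alpha)\asymp m$.

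Fix $x_{1:n}$ and $\mu\in\mathbb R^n$, and regard $g_j$ as a vector of Euclidean norm $4^{-j}\sqrt n$. Let $g_*$ be the one nearest to $\mu$. For $g_j\ne g_*$,
$$
\|g_j-\mu\|\ge\tfrac12\|g_j-g_*\|\ge\tfrac38\max\{\|g_j\|,\|g_*\|\},
$$
so $\|g_j-\mu\|^2\ge(\|g_j\|^2+\|g_*\|^2)/16$. After subtracting the centered variable $2\langle\epsilon,g_*-\mu\rangle$, the expected supremum in (2) is at most
$$
\sum_j\mathbb E\bigl(2|\langle\epsilon,g_j\rangle|-\|g_j\|^2/16\bigr)_+\lesssim\sum_j\min\{\|g_j\|,\|g_j\|^{-2}\}\lesssim1 .
$$
Here we used $(Z-b)_+\le\min\{Z,Z^4/b^3\}$ for $Z\ge0$, and $\mathbb E\langle\epsilon,g\rangle^4\le3\|g\|^4$.

Let $\mathcal F$ be the product of $N$ copies of this class on disjoint domains. Both the dimension and the supremum add over the copies. ∎

## B Missing Proofs in Section 3

### B.1 Proof of Lemma 2

We encode a path by the mistakes of an optimal online algorithm, as in [Lit88, BPS09]. Replace $\mathcal F$ by $\{f^\sigma\}$. For nonempty $\mathcal H\subseteq\mathcal F$, let $\mathrm{rk}(\mathcal H)$ be the largest depth of a tree of admissible gaps realized by $\mathcal H$. Put $R=\mathrm{rk}(\mathcal F)$. Since $|\mathcal F|\le2^d$, we have $R\le d$.

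Follow a path $\sigma$, starting with $\mathcal H=\mathcal F$. At each node, split $\mathcal H$ according to the cell containing the function's value. Parts of rank $\mathrm{rk}(\mathcal H)$ cannot occur on both sides, since joining their trees would give a deeper tree. Guess, by a fixed rule, a side containing all such parts. If the guess differs from $\sigma_i$, record the level and the cell of $f^\sigma$, and restrict $\mathcal H$ to that cell.

Each record lowers the rank, and the records determine $\sigma$. Therefore $R\ge1$ and
$$
2^d\le\sum_{j\le R}\binom dj32^j\le(32ed/R)^R .
$$
Since $2^z>32ez$ for $z\ge10$, we get $R\ge d/10$.

Let $\mathrm{rk}_1$ and $\mathrm{rk}_2$ be the ranks for the two types. We claim that a class realizing a tree of depth $R$ has $\mathrm{rk}_1+\mathrm{rk}_2\ge R$. If the root has type $j$, then one of the two subclasses it defines has smaller $\mathrm{rk}_j$. That subclass realizes a tree of depth $R-1$, so the claim follows by induction. Thus one type has rank at least $d/20$. ∎

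### B.2 Two Tools

The first tool converts an expected supremum into a strategy. It is a form of the relaxation method in [RS14]. We use it for two payoffs, each paired with a law for a sign $y$:

- **(O)** $\phi(a,y,z)=Cy(z-a)-(z-a)^2$, with $\mathbb Ey=0$.
- **(S)** $\phi(a,y,z)=(a-y)^2-(z-y)^2=2(y-a)(z-a)-(z-a)^2$, with $\mathbb Ey=a$.

Let $\mathcal G$ take values in a closed interval $I\subseteq[-1,1]$. For $L:\mathcal G\to[-\infty,\infty)$ with finite supremum, write $L_{x,a,y}(g)=L(g)+\phi(a,y,g(x))$ and define
$$
U_0(L)=\sup L,\qquad U_j(L)=\sup_{x\in\mathcal X,\ a\in I}\mathbb E_y\,U_{j-1}(L_{x,a,y}).
$$
By induction, $U_j$ is monotone, convex, and $1$-Lipschitz under bounded perturbations of $L$. Choosing $a=g(x)$ shows that $U_j(L)\ge\sup L$.

**Lemma 3.** *Suppose a closed interval $J\subseteq I$ contains $g(x)$ whenever $L(g)>-\infty$. Then some $a\in J$ satisfies $U_{j-1}(L_{x,a,y})\le U_j(L)$ for all $y\in[-1,1]$.*

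*Proof.* The difference $\phi(a,1,z)-\phi(a,-1,z)$ is a positive multiple of $z-a$. So the continuous function $a\mapsto U_{j-1}(L_{x,a,1})-U_{j-1}(L_{x,a,-1})$ is nonnegative at the left end of $J$ and nonpositive at the right end. At a zero, both terms equal their expectation, which is at most $U_j(L)$. Since $\phi$ is affine in $y$, convexity covers all $y\in[-1,1]$. ∎

The second tool is an Assouad-type argument on trees. It uses the Donsker–Varadhan inequality
$$
\mathbb E_QW\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^W.\tag{4}
$$
Let a tree of depth $D$ be shattered at scale $\gamma$. Draw $\sigma$ uniformly, and play $D$ blocks of $k$ rounds with context $x_i(\sigma)$ throughout block $i$. For a round $t$ in block $i$:

- put $z_t=f^\sigma(x_i(\sigma))$;
- let $a_t\in\mathbb R$ and $\bar\nu_t\in(-1,1)$ be functions of $(\sigma_{1:i-1},y_{1:t-1})$;
- let $y_t$ be a sign with conditional mean $\nu_t$ given $(\sigma,y_{1:t-1})$.

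The mean $\nu_t$ may depend on the whole path.

**Lemma 4.** *If $\displaystyle\Delta:=\mathbb E\sum_t\frac{(\nu_t-\bar\nu_t)^2}{1-\bar\nu_t^2}\le\frac D8$, then $\displaystyle\mathbb E\sum_t|z_t-a_t|\ge\frac{\gamma Dk}8$.*

*Proof.* Let $Q$ be the law of $(\sigma,y)$, and let $P$ be the law obtained by using $\bar\nu_t$ in place of $\nu_t$. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(Q\|P)\le\Delta$.

Guess $\sigma_i$ by $\mathrm{sign}(\bar a_i-s_i(\sigma))$, where $\bar a_i$ is the average of $a_t$ over block $i$. Let $T$ count the wrong guesses. Under $P$, the sign $\sigma_i$ is fair given $\sigma_{1:i-1}$ and the outcomes of the first $i$ blocks. So $T$ is $\mathrm{Binomial}(D,\frac12)$ under $P$, and $\log\mathbb E_Pe^{D/2-T}\le D/8$. By (4), $\mathbb E_QT\ge D/4$. In a block with a wrong guess, $\sum_t|z_t-a_t|\ge k\gamma/2$. ∎

### B.3 Proof of Theorem 3

By (1) we may assume $1\le d\le n$. Apply Lemma 2 with cells of length at most $1/16$. Call a gap *wide* if its width is at least $1/8$, and *narrow* otherwise. We obtain a tree of one type with depth $D\in[d/20,n]$. Write $\mathfrak R=\mathfrak R_n^{\rm seq}(\mathcal F,C)$.

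*Wide gaps.* Follow the tree along $\sigma=\epsilon_{1:D}$, with $\mu_t$ the hull midpoint. By (3), $f^\sigma$ earns at least $(C-1)/32$ per round. In the remaining rounds use a fixed context $x_0$ and $\mu_t=f^\sigma(x_0)$. This gives $\mathfrak R\ge(C-1)D/32$.

*Narrow gaps.* Every hull has length at most $1/4$, and every width is at least $\alpha$. Play blocks of length $k=\lfloor n/D\rfloor$. Use payoff (O) with $\mathcal G=\mathcal F$ and $I=[-1,1]$, so that $U_n(0)=\mathfrak R$ by unrolling the recursion.

Start from $L=0$. At the start of each block, set $L(f)=-\infty$ for those $f$ whose value at the current context lies outside the current hull. This does not increase $U_j$, and it never removes $f^\sigma$. In each round, choose $a_t$ in the hull by Lemma 3 and update $L$. Then $a_t$ depends only on $(\sigma_{1:i-1},y_{1:t-1})$, and $u_t=z_t-a_t$ satisfies
$$
|u_t|\le\tfrac14,\qquad\sum_t(Cy_tu_t-u_t^2)\le\mathfrak R\qquad\text{for all }\sigma\text{ and }y .
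$$

Put $\lambda=1/(8\sqrt k)$, $\bar\nu_t=0$ and $\nu_t=2(u_t+\lambda\,\mathrm{sign}\,u_t)/C$, so that $|\nu_t|\le3/4$. Taking expectations gives
$$
\mathbb E\sum_t(u_t^2+2\lambda|u_t|)\le\mathfrak R,\qquad\text{hence}\qquad\Delta\le4\,\mathbb E\sum_t(|u_t|+\lambda)^2\le4\mathfrak R+\frac D{16}.
$$
Either $\mathfrak R\ge D/64$, or Lemma 4 applies and
$$
\mathfrak R\ge2\lambda\cdot\frac{\alpha Dk}8=\frac{\alpha D\sqrt k}{32}\gtrsim\alpha\sqrt{nD}.
$$
This proves the lower bound.

*The case $C\le1$.* For $\{-1,1\}^{\mathbb N}$, the supremum over $f$ equals
$$
\sum_x|Z_x|-\sum_t(C\epsilon_t\mu_t+1+\mu_t^2),\qquad Z_x=\sum_{t:\,x_t=x}(C\epsilon_t+2\mu_t).
$$
Since $\mathbb E|Z+2\mu+C\epsilon|=\max\{|Z+2\mu|,C\}\le|Z|+1+\mu^2$, this process is a supermartingale started at $0$. So $\mathfrak R\le0$, and $\mu_t\equiv1$ gives equality. ∎

### B.4 Lower Bounds in Theorems 2 and 4

Take a tree, or a list of points, shattered at scale $\alpha\le2r$ with clearance $r$. By (1), assume its depth satisfies $1\le d\le n$. Cut each side into an *inner* cell, consisting of the points within $r/2$ of the witness, and an *outer* cell. The inner cell may be empty.

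For a tree, apply Lemma 2, with one type consisting of the gaps formed by two inner cells. For a list, apply Lemma 1 with distinct colors on the cells of each point, and keep the more frequent type. We obtain a realized tree of gaps with depth $D\in[cd,n]$ and one of two properties:

1. all widths are at least $\alpha$, and all intervals lie in $[-1+r/2,1-r/2]$;
2. all widths are at least $r/2$.

For a list this tree has constant levels. The contexts below are then nonrandom, so the argument also covers the transductive game.

Fix a forecaster with worst-case regret at most $V$, and run the block experiment of Lemma 4 with $Dk\le n$. In the remaining rounds use a fixed context $x_0$ and $y_t=f^\sigma(x_0)$. These rounds cannot decrease the regret against $f^\sigma$.

Let $a_t$ be the projection of $\hat y_t$ onto $I_\rho=[-1+\rho,1-\rho]$, and set $\bar\nu_t=a_t$. In each case we will choose $\rho,\lambda,k$ and $\nu_t$ so that
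$$
\nu_t\in I_\rho,\qquad|\nu_t-z_t|\le\lambda,\qquad k\lambda^2\le\rho/16.
$$
The conditional expected regret in round $t$ is $(\hat y_t-\nu_t)^2-(z_t-\nu_t)^2$, and $|a_t-\nu_t|\le|\hat y_t-\nu_t|$. Hence
$$
\mathbb E\sum_t\bigl[(a_t-\nu_t)^2-(z_t-\nu_t)^2\bigr]\le V.\tag{5}
$$
Since $1-a_t^2\ge\rho$, it follows that $\Delta\le V/\rho+D/16$. In both cases $\rho\asymp r$, so we are done if $V\ge\rho D/16$. Otherwise Lemma 4 applies.

*Case 1.* Take $\rho=r/4$, $k=\lfloor n/D\rfloor$, $\lambda=\min\{\rho,\frac14\sqrt{\rho/k}\}$ and $\nu_t=z_t+\lambda\,\mathrm{sign}(z_t-a_t)$. The summand in (5) is at least $2\lambda|z_t-a_t|$. Therefore
$$
V\ge\lambda\alpha Dk/4\gtrsim\min\{\alpha nr,\ \alpha\sqrt{nrD}\}.
$$

*Case 2.* Take $\rho=\lambda=r/48$ and $k=\min\{\lfloor n/D\rfloor,\lfloor1/r\rfloor\}$, and let $\nu_t$ be the projection of $z_t$ onto $I_\rho$. Lemma 4 with $\gamma=r/2$ gives $\mathbb E\sum_t|z_t-a_t|\ge3\rho Dk$, so $\mathbb E\sum_t|\nu_t-a_t|\ge2\rho Dk$. By Cauchy–Schwarz and (5),
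$$
V\ge3\rho^2Dk\gtrsim\min\{nr^2,\ rD\}\ge\tfrac12\min\{\alpha nr,\ rD\}.
$$

In every case $V\gtrsim\Lambda_n(\alpha,r,d)$. ∎

### B.5 Upper Bounds in Theorems 2 and 4

We cut $[-1,1]$ into bands on which the variance of a sign outcome is nearly constant, and apply chaining within each band. For $\mathcal G$ with values in $I$, let $W(\mathcal G,I)$ be $U_n(0)$ for payoff (S). That is,
$$
W(\mathcal G,I)=\sup_{\mathbf x,\boldsymbol\mu}\mathbb E\sup_{g\in\mathcal G}\sum_{t=1}^n\bigl[2(y_t-\mu_t)u_t-u_t^2\bigr],\qquad u_t=g(x_t)-\mu_t,\tag{6}
$$
where $x_t$ and $\mu_t\in I$ are functions of $y_{1:t-1}$, and $y_t$ is a sign with conditional mean $\mu_t$. By Lemma 3, some forecaster with predictions in $I$ has regret at most $W(\mathcal G,I)$ for all outcomes in $[-1,1]$.

**Lemma 5.** *If $I=[1-\tau,1]$ with $0<\tau\le1$, then $W(\mathcal G,I)\le\min\{4n\tau^2,\ 8\tau\log|\mathcal G|\}$.*

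*Proof.* Given the past, $\xi=y_t-\mu_t$ satisfies $\mathbb E|\xi|=\mathbb E\xi^2=1-\mu_t^2\le2\tau$. Since $|u_t|\le\tau$, the first bound follows.

For the second, let $\eta=1/(8\tau)$ and fix $g$. Then $|2\eta\xi u_t|\le1$, so $\mathbb Ee^{2\eta\xi u_t}\le1+8\tau\eta^2u_t^2\le e^{\eta u_t^2}$. Hence the exponential of $\eta$ times the sum in (6) has mean at most $1$. Sum over $g$ and apply Jensen's inequality. ∎

Let $\mathcal F_I$ be the class obtained by projecting all values of $\mathcal F$ onto $I$. The next lemma uses the integral representation of a proper loss [Sch89].

**Lemma 6.** *If $-1=\beta_0<\dots<\beta_q=1$ and $I_j=[\beta_{j-1},\beta_j]$, then $\mathcal V_n^{\rm seq}(\mathcal F,1)\le\sum_jW(\mathcal F_{I_j},I_j)$.*

*Proof.* Run the forecaster for each $\mathcal F_{I_j}$. Given their predictions $a_j\in I_j$, predict $a=-1+\sum_j(a_j-\beta_{j-1})$. The interval $[-1,a]$ is the leftmost subset of $[-1,1]$ with the same measure as $\bigcup_j[\beta_{j-1},a_j]$. Since $2(u-y)$ increases in $u$,
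$$
\int_{-1}^a2(u-y)\,du\le\sum_j\int_{\beta_{j-1}}^{a_j}2(u-y)\,du .
$$
Equality holds when $a$ is replaced by any $z\in[-1,1]$ and each $a_j$ by the projection $z_j$ of $z$ onto $I_j$. Subtracting gives
$$
(a-y)^2-(z-y)^2\le\sum_j\bigl[(a_j-y)^2-(z_j-y)^2\bigr].
$$
Put $z=f(x_t)$ and sum over the rounds. ∎

We next build a fractional cover from randomly timed corrections, following [ABD+21, BDR21]. The multiscale bound in [BDR21] weights the dimension at the $i$-th coarser scale by $i$. We need a version without these weights.

**Lemma 7.** *Let $\mathcal G$ take values in a closed interval $I$ of length $r$, and put $\alpha_i=2^{-i}r$. Fix $k\ge0$ and $m>0$, and suppose $S_k=\sum_{i=0}^k\mathrm{sfat}(\mathcal G,\alpha_i)$ is finite. There is a random seed $Z\sim P$ and an $I$-valued predictor $v_t=v_t(x_{1:t},Z)$ with the following property. For every $g\in\mathcal G$ and every $x_{1:N}$ with $N\le n$, some law $Q$ for the seed satisfies*
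$$
\mathrm{KL}(Q\|P)\le(7+N/m)S_k,\qquad\mathbb E_Q\sum_{t\le N}(g(x_t)-v_t)^2\le(4N+9m)\alpha_k^2 .
$$

*Proof.* Put $\delta=\alpha_k$ and $\bar g=\lfloor(g-\min I)/\delta\rfloor\in\{0,\dots,2^k\}$. For nonempty $\mathcal H\subseteq\mathcal G$, let $\Phi(\mathcal H)=\sum_{i=0}^k\mathrm{sfat}(\mathcal H,\alpha_i)$. Given $x$, let $\mathcal H_j=\{g\in\mathcal H:\bar g(x)=j\}$, and let $j^*$ maximize $\Phi(\mathcal H_j)$ over the nonempty parts.

Suppose $|b|\ge2$ and $\mathcal H_{j^*+b}$ is nonempty. At $x$, this part is separated from $\mathcal H_{j^*}$ by at least $(|b|-1)\delta$. At least $\log_2|b|$ of the scales $\alpha_0,\dots,\alpha_k$ do not exceed this separation. At each such scale, one of the two parts has smaller dimension than $\mathcal H$, since otherwise their trees could be joined. By the choice of $j^*$,
$$
\Phi(\mathcal H)-\Phi(\mathcal H_{j^*+b})\ge\tfrac12\log_2|b|.\tag{7}
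$$

*The predictor.* Put $\theta=\min\{\frac12,\frac{S_k}{2m}\}$. Under $P$, let $Z_1,\dots,Z_n$ be independent integers with
$$
P(Z_t=0)=1-\theta,\qquad P(Z_t=b)=\frac{\theta}{2|b|(|b|-1)}\quad(|b|\ge2).
$$
Start with $\mathcal H=\mathcal G$. At $x_t$, output the projection of $\min I+(j^*+Z_t)\delta$ onto $I$. If $Z_t\ne0$ and $\mathcal H_{j^*+Z_t}$ is nonempty, replace $\mathcal H$ by that part.

*The law $Q$.* For $t\le N$, let $b_t=\bar g(x_t)-j^*$. If $|b_t|\le1$, set $Z_t=0$. Otherwise set $Z_t=b_t$ with probability $q_t=\min\{1,\theta b_t^2\}$, and $Z_t=0$ with the remaining probability. For $t>N$ use $P$.

Under $Q$, the function $g$ stays in $\mathcal H$. Write $\sum'$ for the sum over rounds with $|b_t|\ge2$. By (7), there are no such rounds if $S_k=0$, and in general
$$
\mathbb E_Q{\sum}'q_t\le\mathbb E_Q{\sum}'q_t\log_2|b_t|\le2S_k .
$$
Since $q_t/P(Z_t=b_t)\le2b_t^4$ and $\log(2b_t^4)\le\frac72\log_2|b_t|$, the chain rule gives
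$$
\mathrm{KL}(Q\|P)\le7S_k+N\log\frac1{1-\theta}\le7S_k+2\theta N\le(7+N/m)S_k.
$$

The error in round $t$ is at most $2\delta$, unless $|b_t|\ge2$ and $Z_t=0$, in which case it is at most $\frac32|b_t|\delta$. This exception never occurs if $\theta=\frac12$ or $S_k=0$. Otherwise $(1-q_t)b_t^2\le q_t/\theta$, so the exceptional rounds contribute at most $\frac94\delta^2\cdot2S_k/\theta=9m\delta^2$ in expectation. ∎

**Lemma 8.** *Let $\mathcal G$ take values in $I=[1-2r,1-r]$, where $0<r\le\frac12$. Put $\alpha_k=2^{-k}r$ and $d_k=\mathrm{sfat}(\mathcal G,\alpha_k)$. Then $W(\mathcal G,I)\lesssim\sum_{k\ge0}\Lambda_n(\alpha_k,r,d_k)$.*

*Proof.* Fix trees in (6) and a choice of $g$ as a function of $y_{1:n}$. It suffices to bound the resulting expectation, which we call $W$.

*Thinning.* Let $\pi_t=(1-\mu_t)/2\in[r/2,r]$ be the conditional probability that $y_t=-1$. If $y_t=-1$, set $\zeta_t=-1$. If $y_t=1$, use fresh randomness to set $\zeta_t=1$ with probability $\pi_t/(1-\pi_t)$, and $\zeta_t=0$ otherwise.

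The sequence $\zeta$ determines $y$. Given $\zeta_{1:t-1}$, each of the values $\zeta_t=\pm1$ has probability $\pi_t$. The number $N=\sum_t\zeta_t^2$ of *retained* rounds satisfies $\mathbb EN\le m:=2nr$. Define
$$
h_t(u)=4(1-\pi_t)u-\frac{1-2\pi_t}{2\pi_t}u^2 .
$$
Checking $y_t=1$ and $y_t=-1$ separately gives
$$
\mathbb E\Bigl[\zeta_th_t(u_t)-\frac{\zeta_t^2u_t^2}{2\pi_t}\Bigm|y_{1:n}\Bigr]=2(y_t-\mu_t)u_t-u_t^2 .
$$
The function $h_t$ vanishes at $0$ and is $6$-Lipschitz on $[-r,r]$. Write $z_t=h_t(u_t)$ and $\|w\|^2=\mathbb E\sum_t\zeta_t^2w_t^2$. Then
$$
W\le\mathbb E\sum_t\zeta_tz_t-\frac{\|z\|^2}{72r}.\tag{8}
$$

*Chaining.* Fix $k_0\le k_1$ with $S_{k_1}<\infty$. For each $k\in[k_0,k_1]$, run the predictor of Lemma 7 on the retained contexts, with its own seed. Let $v_t^k$ be its output when $x_t$ is appended to the contexts retained before round $t$. Then $w_t^k=h_t(v_t^k-\mu_t)$ depends only on $\zeta_{1:t-1}$ and that seed.

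Given $\zeta$, draw the seeds independently from the laws $Q$ that Lemma 7 assigns to $g$ and the retained sequence. The $k$-th seed has expected divergence at most $8S_k$, and
$$
\|z-w^k\|\le6\sqrt{13m}\,\alpha_k .
$$

Let $w$ be $w^{k_0}$ or $w^k-w^{k-1}$. If the seeds were instead drawn from their laws $P$, independently of $\zeta$, then conditional symmetry and $\cosh u\le e^{u^2/2}$ would give
$$
\mathbb E\exp\sum_t\bigl(\eta\zeta_tw_t-\tfrac12\eta^2\zeta_t^2w_t^2\bigr)\le1\qquad(\eta>0).
$$
Apply (4) to $\zeta$ and the seeds on which $w$ depends, and optimize over $\eta$. This gives $\mathbb E\sum_t\zeta_tw_t\le\sqrt{2H}\,\|w\|$, with $H=8S_{k_0}$ for $w^{k_0}$ and $H=16S_k$ for $w^k-w^{k-1}$.

Now decompose
$$
z=w^{k_0}+\sum_{k_0<k\le k_1}(w^k-w^{k-1})+(z-w^{k_1}).
$$
By Cauchy–Schwarz, the last term contributes at most $\sqrt m\,\|z-w^{k_1}\|$ to (8). For the first term, use $\|w^{k_0}\|\le\|z\|+\|z-w^{k_0}\|$ and $4\sqrt{S_{k_0}}\|z\|-\|z\|^2/(72r)\le288rS_{k_0}$. We obtain
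$$
W\lesssim rS_{k_0}+\sum_{k=k_0}^{k_1}\alpha_k\sqrt{mS_k}+\alpha_{k_1}m .
$$
Next use $\sqrt{S_k}\le\sqrt{S_{k_0}}+\sum_{k_0<i\le k}\sqrt{d_i}$, sum the geometric series, and apply $2\alpha_{k_0}\sqrt{mS_{k_0}}\le rS_{k_0}+rm4^{-k_0}$. This yields
$$
W\lesssim\sum_{k\le k_0}rd_k+rm4^{-k_0}+\sum_{k_0<k\le k_1}\alpha_k\sqrt{md_k}+\alpha_{k_1}m.\tag{9}
$$

*Choice of scales.* Put $\psi_k=\min\{rd_k,\alpha_k\sqrt{md_k},\alpha_km\}\le2\Lambda_n(\alpha_k,r,d_k)$. The minimum is the first entry if $d_k\le m4^{-k}$, the second if $m4^{-k}<d_k\le m$, and the third if $d_k>m$. Since $d_k$ is nondecreasing, these ranges occur in that order.

If $d_0>m$, then (8) gives $W\le6rm=6\psi_0$. If all $d_k$ vanish, let $k_0=k_1\to\infty$ in (9).

Otherwise let $k_0$ be the last index with $d_k\le m4^{-k}$, and let $k_1$ be the last index with $d_k\le m$. The two sums in (9) equal $\sum_{k\le k_1}\psi_k$. Also $rm4^{-k_0}\le4\psi_{k_0+1}$ and $\alpha_{k_1}m=2\psi_{k_1+1}$. If $d_k\le m$ for all $k$, let $k_1\to\infty$ instead, so that the last term vanishes. ∎

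*Upper bound in Theorem 4.* Apply Lemma 6 to the bands $\pm[1-2r,1-r]$ for $r=2^{-1},\dots,2^{-J}$, together with the two end intervals. By Lemma 5 and symmetry, the end intervals contribute at most $8n4^{-J}$.

If $\mathcal F_I$ shatters a tree at scale $\alpha$, then $[s-\alpha/2,s+\alpha/2]\subseteq I$ for each witness $s$, and $\mathcal F$ shatters the tree with the same witnesses. So $\mathrm{sfat}(\mathcal F_I,\alpha)\le\mathrm{sfat}(\mathcal F,\alpha,r)$ for each band. Apply Lemma 8 and its mirror image, and let $J\to\infty$. ∎

*Upper bound in Theorem 2.* Prescribe the context of each round in the definition of $U_j$. Lemmas 3, 5 and 6 are unaffected. In Lemma 8, redefine $d_k=\mathrm{vc}(\mathcal G,\alpha_k)\log^2(2en/\alpha_k)$, which is nondecreasing, and $S_k=\sum_{i\le k}d_i$.

Propositions 1 and 2 of [JPR25a], with parameters $(3\alpha_k,\alpha_k)$, give an $\ell_\infty$ cover of $\mathcal G$ on $x_{1:n}$ at scale $4\alpha_k$ with at most $e^{16d_k}$ elements. Use it in place of Lemma 7. The seed is a uniform element of the cover, projected onto $I$, and $Q$ is the point mass at an element covering $g$. Then the divergence is at most $16S_k$ and $\|z-w^k\|\le24\alpha_k\sqrt m$. Only the constants in the rest of the proof change. ∎

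### B.6 Proofs of the Corollaries

*Proof of Corollary 1.* We have $\mathcal V_n^{\rm seq}(\mathcal F,B)=B^2\mathcal V_n^{\rm seq}(\mathcal F/B,1)$, and likewise for $\mathcal V_n$. Anything shattered by $\mathcal F$ at scale $\alpha$ is shattered by $\mathcal F/B$ at scale $\alpha/B$ with clearance $(B-1+\alpha/2)/B$. Theorems 2 and 4 give the lower bounds. For $B=1$, the middle entry of $\Lambda_n(\alpha,\alpha,d)$ is the geometric mean of $\alpha d$ and $n\alpha^2$, so it can be dropped.

For the upper bound, use $\mathrm{sfat}(\mathcal F/B,\alpha,r)\le\mathrm{sfat}(\mathcal F,\alpha)$ and $\Lambda_n(\alpha,r,d)\le\sqrt r\,\Lambda_n(\alpha,d)$, and sum over $r$. ∎

*Proof of Corollary 2.* (a) Take $\alpha=n^{-1/(p+2)}$ and $\alpha=n^{-1/p}$ in Theorem 3 and Corollary 1. Under the additional hypothesis, the upper bound in Corollary 1 has order at most
$$
\sum_k\min\{2^{kp},\ \sqrt n\,2^{k(p/2-1)},\ n2^{-k}\}.
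$$
For $p\ne2$ the terms decay geometrically on both sides of their maximum. That maximum has order $n^{p/(p+2)}$ if $p<2$, and $n^{(p-1)/p}$ if $p>2$.

(b) In Corollary 1, take $\alpha=n^{-1/(p+1)}$ if $p>1$, and a small fixed $\alpha$ if $p\le1$.

(c) Let $\mathcal X$ be the disjoint union of sets $\mathcal X_j$, $j\ge0$, of sizes $d_j=\lceil2^{(j+1)p}\rceil$. Let $\mathcal G_j$ consist of all functions with values in $\{1-2^{-j},1\}$ on $\mathcal X_j$ and value $1$ elsewhere. Put $\mathcal F_p=\bigcup_j\mathcal G_j$.

Let $2^{-j-1}<\alpha\le2^{-j}$. The class $\mathcal G_j$ is an exact cube with side at least $\alpha$, so all the dimensions in question are at least $d_j\ge\alpha^{-p}$. A tree shattered at scale $\alpha$ uses only points of $\mathcal X_0,\dots,\mathcal X_j$. No point occurs twice on a path, because the class takes only two values at each point. Hence $\mathrm{sfat}(\mathcal F_p,\alpha)\le\sum_{i\le j}d_i=O(\alpha^{-p})$.

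Let $I_j=[1-2^{-j},1]$, and let $J$ be the least integer with $2^J\ge n^{1/(p+1)}$. Lemma 5 gives an $I_J$-valued forecaster for $\bigcup_{j\ge J}\mathcal G_j$ with regret at most $4n4^{-J}$. It also gives an $I_j$-valued forecaster for each $\mathcal G_j$ with regret at most $8\cdot2^{-j}d_j$.

For $j=J-1,\dots,0$, merge the forecaster for $\mathcal G_j$ with the one already built for $\bigcup_{i>j}\mathcal G_i$. To do so, treat their two predictions as a context in $I_j^2$, and apply Lemma 5 to the two coordinate maps. The merged forecaster is $I_j$-valued and loses at most $8\cdot2^{-j}$ more than the better of the two. The merging costs sum to at most $16$, so
$$
\mathcal V_n^{\rm seq}(\mathcal F_p,1)\le16+\max\Bigl\{4n4^{-J},\ \max_{j<J}8\cdot2^{-j}d_j\Bigr\}=O\bigl(n^{(p-1)_+/(p+1)}\bigr).
$$
Finally, $\mathcal V_n\le\mathcal V_n^{\rm seq}$, since a transductive forecaster may ignore its advance knowledge of the contexts. ∎
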